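# Optimal Rates for Dynamic Panel Threshold Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the threshold of a short dynamic panel can be estimated when the threshold variable is endogenous and the regression may have either a kink or a jump. With instruments alone the minimax rate is $n^{-1/6}$, slower than the $n^{-1/4}$ rate known for the GMM estimator at a kink. The reason is that a small jump has a mirror image, with the opposite sign and a different location, which instruments can barely tell apart from it. If the endogeneity bias is Hölder continuous of order $a$, the minimax rate is $n^{-1/6}$ for $a\le 1/4$, $(\log n/n)^{a/(2a+1)}$ for $1/4<a<1$, and $n^{-1/3}$ for $a=1$. The last is the optimal rate under exogeneity. We also find the optimal rate as a function of the jump size and construct an estimator that adapts to both the jump size and $a$. The mirror image makes chi-square critical values invalid. We show that the grid bootstrap remains uniformly valid, and that its confidence set has optimal order of diameter among sets that rely on instruments alone.

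KEYWORDS: Dynamic Panel Threshold; Endogeneity; Kink; Minimax Rate; Adaptation; Grid Bootstrap.

JEL: C13, C14, C23, C24

## 1 Introduction

In a threshold regression the coefficients change when an observed variable crosses an unknown level, and that level is often the main object of the study. Hansen (1999a) brought the model to static panels. For short panels with fixed effects, lagged outcomes and an endogenous threshold variable, the usual tool is the first-differenced generalized method of moments (GMM) estimator of Seo and Shin (2016). Its error is of order $n^{-1/2}$ when the regression jumps at the threshold. Gong and Seo (2022) found that the error is of order $n^{-1/4}$ at a kink, and they designed bootstraps that do not require knowing which case holds.

Both rates are slower than those of least squares under exogeneity, which are $n^{-1}$ at a jump (Chan, 1993) and $n^{-1/3}$ at a kink (Hidalgo, Lee and Seo, 2019). Hidalgo, Lee, Lee and Seo (2023) proved a cube-root lower bound for the exogenous model with unknown continuity. It has not been known how much of the remaining gap is the price of endogeneity and fixed effects, and how much is due to the estimator.

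This paper answers that question. The answer depends on the Hölder exponent $a$ of the endogeneity bias, viewed as a function of the threshold variable. The case $a=0$ imposes no smoothness on the bias, as in the GMM literature.

| Smoothness of the bias | Minimax rate when continuity is unknown |
|---|---|
| $0\le a\le 1/4$ | $n^{-1/6}$ |
| $1/4<a<1$ | $(\log n/n)^{a/(2a+1)}$ |
| $a=1$, or no endogeneity | $n^{-1/3}$ |

The first row shows that the kink is not the hardest case. A jump of size $n^{-1/6}$ is harder. The lower bound holds even if the coefficients and the fixed effects are known and every function of the past is a valid instrument.

The last row shows that a Lipschitz bias makes endogeneity and fixed effects costless in terms of rates. We construct an estimator whose error is then $O_p(\min\{n^{-1/3},1/(nJ^2)\})$, uniformly in the jump size $J$. It needs no first-stage model and no pretest for continuity. In contrast, the GMM estimator has errors of order $n^{-1/6}$ even in an exogenous Gaussian design.

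The results also matter for inference. At jumps of order $n^{-1/6}$ the GMM distance statistic has a limit that is stochastically larger than $\chi^2_1$. This case is missing from the uniformity argument of Gong and Seo (2022). We give a different proof that their grid bootstrap is uniformly valid. It covers the full model and needs no derivative of the moments with respect to the threshold.

The closest work on fast rates under endogeneity is Yu and Phillips (2018), who locate a jump at rate $n^{-1}$ without instruments by using smoothness of the bias. Gørgens and Würtz (2019) carry this idea to short panels, and Yu, Liao and Phillips (2019) develop inference. These kernel methods need a jump, since a kink can be absorbed into a Lipschitz bias. Karavias and Sarafidis (2026) avoid instruments by assuming a strictly exogenous threshold variable. Dovonon and Hall (2018) and Kruiniger (2023) study GMM at a fixed point of second-order identification. A gap between a pointwise rate of $n^{-1/4}$ and a minimax rate of $n^{-1/6}$ was found for finite mixtures by Heinrich and Kahn (2018).

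Several of our tools are borrowed. Locating a jump roughly and then refining it locally follows Gijbels, Hall and Kneip (1999). The scale-dependent calibration of the search is in the spirit of Dümbgen and Spokoiny (2001). The lower bounds use the chi-square method for mixtures (Ingster and Suslina, 2003).

Section 2 sets out the model and describes the mirror image. Section 3 gives the minimax rates and the estimators that attain them. Section 4 treats the bootstrap, and Section 5 concludes. All proofs are in the Appendix.

## 2 Dynamic Panel Threshold Model

Individuals $i=1,\dots,n$ are i.i.d. and are observed for a fixed number $T$ of periods. The model is

$$y_{it}=x_{it}'\beta+(1,x_{it}')\delta\,1\{q_{it}>\gamma\}+\eta_i+\epsilon_{it},\tag{1}$$

where $x_{it}=(\xi_{it}',q_{it})'\in\mathbb R^p$ contains the lagged outcome. We drop the index $i$ when possible. Let $\alpha=(\beta',\delta')'$ and $\theta=(\alpha',\gamma)'\in\Theta=\mathcal A\times\Gamma$, where $\mathcal A$ is compact and $\Gamma$ is a compact interval. A subscript 0 marks true values.

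Partition $\delta=(\delta_1,\delta_2',\delta_3)'$ conformably with $(1,\xi_t',q_t)$, and put

$$w_t=(1,\xi_t')',\qquad v_\delta(q)=(\delta_1+\delta_3q,\ \delta_2')',\qquad v=v_{\delta_0}.$$

Then $(1,x_t')\delta=w_t'v_\delta(q_t)$. The **jump size** is $J=\|v(\gamma_0)\|$. The model has a kink when $J=0$ and $\delta_0\ne0$.

Given instruments $z_t$, let $g(\theta)\in\mathbb R^k$ stack, over $t=t_0,\dots,T$, the vectors

$$z_t\big(\Delta y_t-\Delta x_t'\beta-w_t'v_\delta(q_t)1\{q_t>\gamma\}+w_{t-1}'v_\delta(q_{t-1})1\{q_{t-1}>\gamma\}\big).$$

Write $g_0(\theta)$ for its mean, $\bar g_n(\theta)$ for its sample mean, $M(\gamma)=\partial g_0(\theta)/\partial\alpha'$ and $\Omega=E[g(\theta_0)g(\theta_0)']$. The GMM estimator $\hat\theta$ minimizes $\hat Q_n(\theta)=\bar g_n(\theta)'W_n\bar g_n(\theta)$. Here $W_n^{-1}$ is the sample covariance of $g$ at a minimizer of $\|\bar g_n\|$. Let $\hat\alpha(\gamma)$ minimize $\hat Q_n(\cdot,\gamma)$. The distance statistic is

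$$\mathcal D_n(\gamma)=n\{\hat Q_n(\hat\alpha(\gamma),\gamma)-\hat Q_n(\hat\theta)\}.$$

For a random matrix $X$, define $\langle X\rangle_t(q)=E[X\mid q_t=q]f_t(q)$, where $f_t$ is the density of $q_t$. Let $A(q)$ be the $k\times p$ matrix that stacks $\langle z_tw_t'\rangle_t(q)-\langle z_tw_{t-1}'\rangle_{t-1}(q)$. If $g_0(\theta_0)=0$, then

$$g_0(\theta)=M(\gamma)(\alpha-\alpha_0)+\int_{\gamma_0}^{\gamma}A(q)v(q)\,dq.\tag{2}$$

Formula (2) shows the main difficulty. Suppose that $\delta_{20}=0$, and let $s=(\delta_{10}+\delta_{30}\gamma_0)/\delta_{30}$. The regression lines of the two regimes cross at $\gamma_0-s$. Reflecting the threshold in this point gives the **mirror threshold** $\gamma_0-2s$, where the jump has the same size and the opposite sign.

Between the two thresholds, $v$ is an odd function about the midpoint. The integral in (2) is therefore of order $s^3$ when $A$ is smooth. Two thresholds at distance $2|s|$ thus produce moments that are within sampling error of each other as long as $|s|\lesssim n^{-1/6}$.

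## 3 Asymptotic theory

Fix a constant $\Lambda\ge1$, a compact interval $\Gamma^+$ containing $\Gamma$ in its interior, and a nondecreasing function $\iota:(0,\infty)\to(0,\infty)$. A dot denotes differentiation, $\mathbf e=(1,0,\dots,0)'$, and $\sigma_{\min}$ is the smallest singular value.

**Assumption G.**

(i) $g_0(\theta_0)=0$, $\|\delta_0\|\ge1/\Lambda$, and $\Theta$ contains the ball of radius $1/\Lambda$ around $\theta_0$.

(ii) The eighth moments of $\|z_t\|$, $\|x_t\|$ and $|y_t|$, and the densities $f_t$, are at most $\Lambda$. Both $\sigma_{\min}(\Omega)$ and $\sigma_{\min}(M(\gamma_0))$ are at least $1/\Lambda$.

(iii) $\|g_0(\theta)\|\ge\iota(|\gamma-\gamma_0|)$ for all $\theta\in\Theta$ with $\gamma\ne\gamma_0$.

**Assumption D.**

(i) On $\Gamma$, the norms of $A$ and $\dot A$ and the Lipschitz constant of $\dot A$ are at most $\Lambda$.

(ii) On $\Gamma^+$, the functions

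$$B_0=\langle w_Tw_T'\rangle_T,\qquad B_1=\big\langle w_T\big(\Delta x_T'\beta_0-w_{T-1}'v(q_{T-1})1\{q_{T-1}>\gamma_0\}\big)\big\rangle_T$$

have norms and Lipschitz constants at most $\Lambda$. Also $\sigma_{\min}(B_0)\ge1/\Lambda$ and $\langle\exp(\|w_T\Delta y_T\|/\Lambda)\rangle_T\le\Lambda$ there.

**Assumption L.** The matrix $[\,M(\gamma_0),\ A(\gamma_0),\ \dot A(\gamma_0)\mathbf e\,]$ has full column rank, with $\sigma_{\min}\ge1/\Lambda$.

**Assumption E($a$).** The endogeneity bias $\rho=\langle w_T\Delta\epsilon_T\rangle_T$ satisfies $\|\rho(q)-\rho(\tilde q)\|\le\Lambda|q-\tilde q|^a$ on $\Gamma^+$.

Assumption G is a uniform version of the usual GMM conditions. Assumption L adds one column to the primitive rank condition of Gong and Seo (2022). This column separates a threshold from its mirror image. Assumption E($a$) involves only one period. It holds, for instance, when the conditional density of $q_T$ given $(w_T,\Delta\epsilon_T)$ is Hölder of order $a$ with a bounded constant.

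Let $\mathcal P_0$ be the class of laws satisfying G, D and L. For $0<a\le1$, let $\mathcal P_a$ be the subclass that also satisfies E($a$). Each class allows both kinks and jumps.

A lower bound requires that these classes contain a kink with some room around it. The *reference design* has $p\ge2$, $T\ge t_0=3$, $x_t=(y_{t-1},\zeta_t',q_t)'$ and

$$y_t=\tfrac12y_{t-1}+q_t1\{q_t>0\}+\eta+e_t,\qquad t\ge2.\tag{3}$$

Here $q_t$ and the $p-2$ coordinates of $\zeta_t$ are independent stationary Gaussian AR(1) processes with mean zero, unit variance and autocorrelation $1/2$. The variables $y_1,\eta,e_2,\dots,e_T$ are i.i.d. standard normal and independent of these processes.

**Assumption R.** The instruments $z_t$ are polynomials in the observations dated $t-2$ or earlier. In the reference design, the true parameter is interior to $\Theta$ and is the only zero of $g_0$, $\Omega$ is nonsingular, and the matrix in Assumption L has full column rank. Given these objects, $\Lambda$ is sufficiently large and $\iota(x)\le x^3/\Lambda$.

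Lemma A.2 gives instruments for which this assumption holds, for every $p\ge2$ and $T\ge3$.

We call $r_n$ the *minimax rate* over a sequence of classes if two conditions hold:

- Some estimator has error $O_p(r_n)$ uniformly over the classes.
- For some $c>0$ and all large $n$, every estimator has error at least $cr_n$ with probability at least $1/4$ under some law in the class.

Define

$$b_n(a)=\begin{cases}(\log n/n)^{a/(2a+1)},&0\le a<1,\\ n^{-1/3},&a=1,\end{cases}\qquad r_n(a)=\min\{n^{-1/6},\,b_n(a)\}.$$

**Theorem 1.** *Let Assumption R hold and let $a\in[0,1]$. There is $c_0>0$ such that, for any sequence $0\le j_n\le c_0$, the minimax rate for $\gamma_0$ over $\{P\in\mathcal P_a:J\ge j_n\}$ is*

*(i) $r_n(a)$, if $j_n\le c_0r_n(a)$;*

*(ii) $1/(\sqrt n\,j_n)$, if $n^{1/6}j_n\to\infty$ and $j_n\le c_0b_n(a)$;*

*(iii) $1/(nj_n^2)$, if $j_n/b_n(a)\to\infty$.*

*In particular, the minimax rate over $\mathcal P_a$ is $r_n(a)$. The upper bounds do not use Assumption R.*

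The theorem describes two sources of information. The instruments can reject the mirror image once $J\gg n^{-1/6}$. The data near the threshold can distinguish a jump from the bias once $J\gg b_n(a)$. The minimax rate is the smaller of these two sizes, and their exponents coincide at $a=1/4$.

With $a=0$ and a fixed jump, part (ii) shows that the $n^{-1/2}$ rate of Seo and Shin (2016) is optimal. The lower bounds in part (iii), and in part (i) for $a=1$, use exogenous Gaussian designs. Smoothness beyond Lipschitz therefore brings no further gain.

### 3.1 The GMM estimator

The information in the moments is measured by

$$d(\gamma)=|\gamma-\gamma_0|\,\Big\|v\Big(\frac{\gamma+\gamma_0}2\Big)\Big\|+|\gamma-\gamma_0|^3 .$$

The first term vanishes at the mirror threshold.

**Proposition 1.** *There are constants $0<c<C$ such that, for all laws in $\mathcal P_0$ and all $\theta\in\Theta$,*

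$$c\{\|\alpha-\alpha_0\|+d(\gamma)\}\le\|g_0(\theta)\|\le C\{\|\alpha-\alpha_0\|+d(\gamma)\}.$$

**Theorem 2.** *(i) Uniformly over $\mathcal P_0$, $\hat\alpha-\alpha_0=O_p(n^{-1/2})$ and*

$$\hat\gamma-\gamma_0=O_p\big(\min\{n^{-1/6},\,J+n^{-1/4}\}\big).$$

*Along sequences with $n^{1/6}J\to\infty$, $\hat\gamma-\gamma_0=O_p(1/(\sqrt nJ))$.*

*(ii) Consider a sequence in $\mathcal P_0$ with $\delta_{20}=0$, $\delta_{30}\to\kappa\neq0$ and $n^{1/6}(\delta_{10}+\delta_{30}\gamma_0)/\delta_{30}\to s\ne0$. Suppose that the distance from $\Omega^{-1/2}\dot A(\gamma_0)\mathbf e$ to the column space of $\Omega^{-1/2}[M(\gamma_0),A(\gamma_0)\mathbf e]$ converges to $\varsigma$, which is positive by Assumption L. Put $\lambda=\frac23|\kappa s^3|\varsigma$. Then, for independent standard normal $Z_1$ and $Z_2$,*

$$\big(n^{1/6}(\hat\gamma-\gamma_0),\ \mathcal D_n(\gamma_0)\big)\ \xrightarrow{d}\ \big(-2s\,1\{Z_2>\lambda/2\},\ \ Z_1^2+\max\{0,\,2\lambda Z_2-\lambda^2\}\big).$$

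With limiting probability $P(Z_2>\lambda/2)$, the estimator selects the mirror threshold. It then reports a jump of the right size and the wrong sign. Part (ii) applies to the exogenous design (3) with its threshold moved to $sn^{-1/6}$, so this behavior does not depend on a rough bias.

Theorem 2 and its proof are unchanged if some or all of the coefficients on $\xi_t$ are not allowed to switch. One simply deletes the corresponding entries of $w_t$ and $\delta_2$. The theorem therefore covers the specification in Appendix I of Gong and Seo (2022).

Their Lemma I.1(iii) states a $\chi^2_1$ limit whenever $n^{1/4}J\to\infty$, and part (ii) shows that this fails at $J\asymp n^{-1/6}$. Their rate argument bounds the linear and quadratic terms in $\gamma-\gamma_0$ separately, but these terms cancel at the mirror threshold. Section 4 shows that their conclusion about the grid bootstrap survives.

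### 3.2 An adaptive estimator

The GMM estimator learns the coefficients at rate $n^{-1/2}$ even when it mislocates the threshold. Hence $\hat v=v_{\hat\delta}$ predicts, for every candidate location, how large the jump would be if the threshold were there. We look for a jump of that size at that location, using a window just wide enough to detect it. The window width does not depend on $a$.

Let $R_i=w_{iT}\Delta y_{iT}$. For an interval $I$ of length $|I|$, let

$$\bar R(I)=\frac1{n|I|}\sum_{i=1}^nR_i1\{q_{iT}\in I\}.$$

Choose a constant $K\ge1$ and a sequence $\ell_n\to\infty$. For levels $l=1,2,\dots$ and integers $m$, define

$$u_l=2^ln^{-1/3},\qquad h_l=\frac{Kl}{nu_l^2},\qquad I_{l,m}=(mh_l,(m+1)h_l].$$

**Algorithm 1.**

1. Flag the cell $I_{l,m}$ if it contains a point $\gamma\in\Gamma$ with $u_l\le\|\hat v(\gamma)\|<2u_l$, and
$$\|\bar R(I_{l,m+1})-\bar R(I_{l,m-1})\|\ge u_l/(2\Lambda).$$

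2. If no cell is flagged, let $\check\gamma$ minimize $\|\hat v\|$ over $\Gamma$ and go to step 4.

3. Otherwise, take the leftmost flagged cell $I_{l,m}$ of the highest flagged level. Put $R_\pm=\bar R(I_{l,m\pm2})$, $\gamma_-=(m-1)h_l$ and $H=[\gamma_-,\gamma_-+3h_l]$. Let $\check\gamma$ minimize over $H\cap\Gamma$, to within $1/n$, the function
$$S(\gamma)=(R_+-R_-)'\Big\{\frac1n\sum_iR_i1\{\gamma_-<q_{iT}\le\gamma\}-(\gamma-\gamma_-)\frac{R_++R_-}2\Big\}.$$

4. Set $\tilde\gamma=\check\gamma$ if $\sqrt n\|\bar g_n(\hat\alpha,\check\gamma)\|\le\ell_n$, and $\tilde\gamma=\hat\gamma$ otherwise.

All smoothing is in one dimension, whatever the number of regressors. Step 4 protects against a rough bias that imitates a jump.

**Theorem 3.** *Let $K\ge K_0$, where $K_0$ depends only on $\Lambda$, $\Theta$ and $p$. Let $a\in(0,1]$.*

*(i) Uniformly over $\mathcal P_a$, $\tilde\gamma-\gamma_0=O_p(b_n(a))$.*

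*(ii) Along sequences in $\mathcal P_a$ with $J/b_n(a)\to\infty$, $\tilde\gamma-\gamma_0=O_p(1/(nJ^2))$.*

*(iii) Uniformly over $\mathcal P_0$, $\tilde\gamma-\gamma_0=O_p(\ell_n^{1/3}n^{-1/6})$. Along sequences with $\sqrt nJ^3/\ell_n\to\infty$, the error is $O_p(\ell_n/(\sqrt nJ))$.*

*(iv) Under Assumption R, no estimator has error both $o_p(n^{-1/6})$ uniformly over $\mathcal P_1$ and $O_p(n^{-1/6})$ uniformly over $\mathcal P_0$.*

Thus $\tilde\gamma$ attains the rate in Theorem 1 exactly wherever smoothness helps. Elsewhere it loses a factor that can be made to grow arbitrarily slowly. By part (iv), some such loss is unavoidable.

## 4 Bootstrap

Gong and Seo (2022) adapt the grid bootstrap of Hansen (1999b) as follows. For a candidate $\gamma$, put $\theta^*=(\hat\alpha(\gamma)',\gamma)'$. Resample individuals, and generate outcomes by adding their residuals at $\hat\theta$ to their fitted values at $\theta^*$. If $g_i^\circ$ is the original moment function of the $i$th resampled individual, the bootstrap moments are

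$$g_i^*(\theta)=g_i^\circ(\theta)-g_i^\circ(\theta^*)+g_i^\circ(\hat\theta),\qquad \bar g_n^*(\theta)=\frac1n\sum_ig_i^*(\theta)-\bar g_n(\hat\theta).$$

Two-step GMM with these moments gives the statistic $\mathcal D_n^*(\gamma)$. Let $c_n^*(\gamma)$ be its conditional $1-\tau$ quantile, capped at the $1-\tau$ quantile of $\chi^2_k$. The cap is our addition and is needed only for part (ii) below. The confidence set is

$$CS_n=\{\gamma\in\Gamma:\mathcal D_n(\gamma)\le c_n^*(\gamma)\}.$$

**Theorem 4.** *Let $0<\tau<1/2$.*

*(i) $P(\gamma_0\in CS_n)\to1-\tau$ uniformly over all laws satisfying Assumption G.*

*(ii) Over $\mathcal P_0$, $\sup_{\gamma\in CS_n}|\gamma-\gamma_0|$ obeys the bounds given for $\hat\gamma-\gamma_0$ in Theorem 2(i).*

*(iii) Under Assumption R there is $c>0$ with the following property. Take any confidence set with asymptotic coverage at least $1-\tau$ uniformly over $\mathcal P_0$, and any sequence $0\le J_n\le c$. There are exogenous laws in $\mathcal P_1$ with jump size $J_n$ under which, with probability bounded away from zero, the diameter of the set is at least*

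$$c\,(J_n+n^{-1/4})\ \text{ if }J_n\le cn^{-1/6},\qquad c/(\sqrt nJ_n)\ \text{ if }J_n\ge n^{-1/4}.$$

Part (i) uses neither Assumption D nor Assumption L. The bootstrap reproduces the entire curve traced by the population moments near zero, including any second branch, so the proof does not have to list the possible limits.

Parts (ii) and (iii) show that the width of the set reflects the information in the instruments. A set of smaller order requires a further assumption, such as E($a$).

## 5 Conclusion

When continuity is unknown, instruments locate the threshold of a dynamic panel at the minimax rate $n^{-1/6}$. The GMM estimator attains this rate, and the grid bootstrap gives valid confidence sets of the matching order. Smoothness of the endogeneity bias starts to improve the worst-case rate beyond Hölder order $1/4$. A Lipschitz bias restores the exogenous rates for kinks and jumps alike.

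Theorem 1 does not resolve jump sizes within a constant factor of its boundaries, and the threshold effect $\|\delta_0\|$ is bounded away from zero throughout. Algorithm 1 uses the class constant $\Lambda$. Its data-driven tuning and finite-sample performance remain to be studied.

# Appendices

**Additional notation.** We prove uniform statements along arbitrary sequences of laws, and we pass to subsequences when convenient. Constants $c$ and $C$ may change from line to line, but they depend on neither $n$ nor the law. The empirical process is $\mathbb G_n$, and its bootstrap version is $\mathbb G_n^*$.

## A Proofs for Section 3

### A.1 Preliminaries

This subsection uses only Assumption G. For $\gamma_1,\gamma_2\in\Gamma$,

$$\begin{gathered}\|v(\gamma_1)-v(\gamma_2)\|\le C|\gamma_1-\gamma_2|,\qquad 1\le C(\|v(\gamma_1)\|+|\delta_{30}|),\\ |\gamma_1-\gamma_2|\le C(\|v(\gamma_1)\|+\|v(\gamma_2)\|).\end{gathered}\tag{A.1}$$

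The second inequality follows from $\|\delta_0\|\ge1/\Lambda$. For the third, multiply the second by $|\gamma_1-\gamma_2|$ and use $|\delta_{30}||\gamma_1-\gamma_2|=\|v(\gamma_1)-v(\gamma_2)\|$.

For a random variable $X$ and an interval $I_0$, the functions $X1\{q_t\in I\}$, indexed by intervals $I\subset I_0$, form a VC class. The maximal inequality for such classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives

$$E\sup_{I\subset I_0}|\mathbb G_nX1\{q_t\in I\}|\le C\,(EX^21\{q_t\in I_0\})^{1/2}.\tag{A.2}$$

Conditioning on the data and applying Jensen's inequality gives the same bound for $\mathbb G_n^*$.

Each coordinate of $g(\theta)$ is affine in $\alpha$. Its coefficients are sums of terms $X$ and $X1\{q_t>\gamma\}$ with $EX^4\le C$. The densities are bounded, so (A.2) and the Cauchy–Schwarz inequality give, for $r\le1$,

$$\begin{gathered}E\sup_\Theta\|\mathbb G_ng(\theta)\|\le C,\qquad E\sup_{\|\theta-\theta_0\|\le r}\|\mathbb G_n\{g(\theta)-g(\theta_0)\}\|\le Cr^{1/4},\\ E\sup_{\|\theta-\theta_0\|\le r}\|g(\theta)-g(\theta_0)\|^2\le Cr^{1/2}.\end{gathered}\tag{A.3}$$

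The first two bounds also hold for $\mathbb G_n^*$. Similarly, $\|M(\gamma_1)-M(\gamma_2)\|\le C|\gamma_1-\gamma_2|^{1/2}$.

Since $g_0(\theta)=M(\gamma)\alpha-M(\gamma_0)\alpha_0$, we can fix $r_0\in(0,1/\Lambda]$ such that two properties hold whenever $|\gamma-\gamma_0|\le r_0$. First, $\sigma_{\min}(M(\gamma))\ge1/(2\Lambda)$. Second, the unconstrained minimizer $\alpha(\gamma)$ of $\|\Omega^{-1/2}g_0(\alpha,\gamma)\|$ satisfies $\|\alpha(\gamma)-\alpha_0\|\le C|\gamma-\gamma_0|^{1/2}\le1/(2\Lambda)$. On this range define

$$V_n(\gamma)=\sqrt n\,\Omega^{-1/2}g_0(\alpha(\gamma),\gamma)=\sqrt n\,\Pi_\gamma\Omega^{-1/2}g_0(\alpha_0,\gamma),$$

where $\Pi_\gamma$ projects onto the orthogonal complement of the columns of $\Omega^{-1/2}M(\gamma)$. Put

$$\psi_n(z)=\sup_{|\gamma-\gamma_0|\le r_0}\{2V_n(\gamma)'z-\|V_n(\gamma)\|^2\},\qquad \Gamma_U=\{\gamma:|\gamma-\gamma_0|\le r_0,\ \|V_n(\gamma)\|\le U\}.$$

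By G(iii), $\Gamma_U$ shrinks to $\gamma_0$ for each fixed $U$.

**Lemma A.1.** *Let $G_n(\theta)=\sqrt ng_0(\theta)+E_n(\theta)$ with $\sup_\Theta\|E_n\|=O_p(1)$. Suppose that, uniformly on every shrinking neighborhood of $\theta_0$,*

$$E_n(\theta)=-\Omega^{1/2}Z_n+M(\gamma_0)\upsilon_n+o_p(1),$$

*where $Z_n$ and $\upsilon_n$ are $O_p(1)$. Let $W=\Omega^{-1}+o_p(1)$ and $L_n(\gamma)=\min_{\alpha\in\mathcal A}G_n'WG_n$. Then:*

*(a) Any minimizer $\bar\theta$ of $G_n'G_n$ or of $G_n'WG_n$ satisfies $\sqrt n\|g_0(\bar\theta)\|=O_p(1)$ and $\bar\theta-\theta_0=o_p(1)$.*

*(b) $L_n(\gamma_0)-L_n(\gamma)=2V_n(\gamma)'Z_n-\|V_n(\gamma)\|^2+o_p(1)$ uniformly on each $\Gamma_U$.*

*(c) $L_n(\gamma_0)-\min_\Gamma L_n=\psi_n(Z_n)+o_p(1)$.*

*Proof.* (a) Comparing the criterion at $\bar\theta$ with its value at $\theta_0$ gives the first claim. Then G(iii) gives consistency for $\gamma_0$, and the rank of $M(\gamma)$ near $\gamma_0$ gives consistency for $\alpha_0$.

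(b) On $\Gamma_U$ the criterion at $(\alpha(\gamma),\gamma)$ is uniformly $O_p(1)$. Hence the minimizing $\alpha$ equals $\alpha(\gamma)+b/\sqrt n$ with $b$ uniformly $O_p(1)$. Uniformly over bounded $b$ and $\gamma\in\Gamma_U$,

$$\Omega^{-1/2}G_n(\alpha(\gamma)+b/\sqrt n,\gamma)=V_n(\gamma)-Z_n+\Omega^{-1/2}M(\gamma)(b+\upsilon_n)+o_p(1).$$

Minimizing over $b$ gives $L_n(\gamma)=\|V_n(\gamma)-\Pi_\gamma Z_n\|^2+o_p(1)$. Now use $\Pi_\gamma V_n(\gamma)=V_n(\gamma)$ and $\Pi_\gamma-\Pi_{\gamma_0}\to0$.

(c) By (a), the minimizer of $L_n$ lies in $\Gamma_U$ with probability close to one when $U$ is large. The supremum defining $\psi_n(Z_n)$ involves only points with $\|V_n\|\le2\|Z_n\|$. So (b) implies (c). ∎

By (A.3), the lemma applies to $G_n=\sqrt n\bar g_n$ with $\upsilon_n=0$ and $Z_n=-\Omega^{-1/2}\mathbb G_ng(\theta_0)$. Lyapunov's theorem gives $Z_n\xrightarrow{d}N(0,I_k)$. The condition $W_n=\Omega^{-1}+o_p(1)$ follows from part (a) for the first step, the last bound in (A.3), and Chebyshev's inequality.

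### A.2 Proof of Proposition 1

Let $\nu=\gamma-\gamma_0$ and $\bar\gamma=(\gamma+\gamma_0)/2$. Then $v(q)=v(\bar\gamma)+\delta_{30}(q-\bar\gamma)\mathbf e$. Integration by parts gives

$$\int_{\gamma_0}^\gamma A(q)(q-\bar\gamma)\,dq=\frac12\int_{\gamma_0}^\gamma\dot A(q)(q-\gamma_0)(\gamma-q)\,dq=\frac{\nu^3}{12}A_2,$$

where $A_2$ is a weighted average of $\dot A$ between $\gamma_0$ and $\gamma$. Let $A_1$ be the unweighted average of $A$ there. Then (2) becomes the exact identity

$$g_0(\theta)=[\,M(\gamma),\ A_1,\ A_2\mathbf e\,]\begin{pmatrix}\alpha-\alpha_0\\ \nu\,v(\bar\gamma)\\ \delta_{30}\nu^3/12\end{pmatrix}.\tag{A.4}$$

The upper bound follows.

By D(i), the matrix in (A.4) is within $C|\nu|$ of the matrix in Assumption L. Its smallest singular value is therefore at least $1/(2\Lambda)$ for $|\nu|\le r_1$, where $r_1>0$ is a constant. By (A.1), $|\nu|^3\le C(|\nu|\|v(\bar\gamma)\|+|\delta_{30}||\nu|^3)$. This proves the lower bound for $|\nu|\le r_1$, without using G(iii). For $|\nu|>r_1$, use G(iii) and the compactness of $\Theta$. ∎

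We record three consequences of $d(\gamma)\le\varepsilon$:

$$|\nu|\le\varepsilon^{1/3},\qquad|\nu|\le C(J+\varepsilon^{1/2}),\qquad|\nu|\le2\varepsilon/J\ \text{ if }J^3\ge C\varepsilon.\tag{A.5}$$

The first is immediate. For the second, (A.1) gives $|\nu|\le C(J+\|v(\bar\gamma)\|)$, so $\nu^2\le C(J|\nu|+\varepsilon)$. For the third, $\|v(\bar\gamma)\|\ge J-|\delta_{30}|\varepsilon^{1/3}\ge J/2$. In the other direction, $d(\gamma)\le C|\nu|(J+|\nu|)$.

### A.3 Proof of Theorem 2

(i) Lemma A.1(a) and Proposition 1 give $\|\hat\alpha-\alpha_0\|+d(\hat\gamma)=O_p(n^{-1/2})$. Now apply (A.5).

(ii) Let $s_n=(\delta_{10}+\delta_{30}\gamma_0)/\delta_{30}$, so that $v(\bar\gamma)=\delta_{30}(s_n+\nu/2)\mathbf e$. Along a subsequence,

$$\Pi_{\gamma_0}\Omega^{-1/2}A(\gamma_0)\mathbf e\to a_1,\qquad\Pi_{\gamma_0}\Omega^{-1/2}\dot A(\gamma_0)\mathbf e\to a_2,$$

and these limits are linearly independent. By Proposition 1, $\|V_n(\gamma)\|$ lies between constant multiples of $\sqrt n\,d(\gamma)$. Hence $x=\sqrt n\,\delta_{30}\nu(s_n+\nu/2)$ is bounded on $\Gamma_U$.

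Since $|s_n|\asymp n^{-1/6}$, this forces either $\nu=O(n^{-1/3})$ or $\nu=-2s_n+O(n^{-1/3})$. By (A.4), uniformly on these two branches,

$$V_n(\gamma)=xa_1+o(1)\qquad\text{and}\qquad V_n(\gamma)=xa_1-\tfrac23\kappa s^3a_2+o(1),$$

respectively. Conversely, any bounded range of $x$ is attained on each branch within $\Gamma_U$ when $U$ and $n$ are large.

The two limiting lines are parallel and lie at distance $\lambda$. Let $Z\sim N(0,I_k)$ be the limit of $Z_n$. Let $Z_1$ be its coordinate along $a_1$, and let $Z_2$ be its coordinate along the perpendicular from the first line to the second. The maximum of $2V'Z-\|V\|^2$ is $Z_1^2$ on the first line and $Z_1^2+2\lambda Z_2-\lambda^2$ on the second. These maxima differ almost surely, so Lemma A.1 gives the joint limit. The limit does not depend on the subsequence. ∎

### A.4 Proof of Theorem 3(i)–(iii)

Fix $a\in(0,1]$ and write $b=b_n(a)$. Note that $b\ge n^{-1/3}$. By (1),

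$$\mu(q):=\langle R\rangle_T(q)=B_0(q)v(q)1\{q>\gamma_0\}+B_1(q)+\rho(q)=D\,1\{q>\gamma_0\}+\mu_0(q).$$

Here $D=B_0(\gamma_0)v(\gamma_0)$ satisfies $\|D\|\ge J/\Lambda$, and $\mu_0$ is Hölder of order $a$ on $\Gamma^+$ with constant $C$. The mean of $\bar R(I)$ is the average of $\mu$ over $I$. Since $h_l\le Kn^{-1/3}$, all cells used by the algorithm lie in $\Gamma^+$ for large $n$.

**Step 1: bias.** Let $\bar u$ be the maximum of $\|v_\delta(\gamma)\|$ over $\Theta$. No level with $u_l>\bar u$ is ever flagged. Given a constant $U\ge20$, call a level *high* if $Ub\le u_l\le\bar u$.

For a high level, $\log_2U\le l\le C\log n$ and $h_l/u_l=Kl8^{-l}$. If $a<1$, we also have $h_l^a/u_l\le C(b/u_l)^{2a+1}\le C/U$. Put $\varepsilon_0=1/(100\Lambda)$. For all large $U$, and at every high level, it follows that:

- $\mu_0$ varies by at most $\varepsilon_0u_l$ over any five consecutive cells in $\Gamma^+$;
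- $v$ varies by at most $u_l/20$ over any five consecutive cells.

**Step 2: noise.** Call a cell of level $l$ *relevant* if it is at most two cells away from a cell that meets $\{\gamma\in\Gamma:\|v(\gamma)\|\le3u_l\}$. By (A.1), this set has diameter at most $Cu_l$. So there are at most $C8^l$ relevant cells of level $l$.

Let $\mathcal E$ be the event that $\sup_\Gamma\|\hat v-v\|\le n^{-1/3}$ and that $\|\bar R(I)-E\bar R(I)\|\le\varepsilon_0u_l$ for every relevant cell $I$ of every high level $l$.

By D(ii), $E\|R\|^j1\{q_T\in I\}\le j!\,\Lambda^{j+1}|I|$ for all $j\ge1$. Bernstein's inequality therefore bounds the failure probability for one cell by

$$2p\exp(-c_1nh_lu_l^2)=2p\exp(-c_1Kl),$$

where $c_1$ depends only on $\Lambda$, $p$ and $\bar u$. Choose $K_0\ge1$ with $e^{-c_1K_0}\le1/16$. Together with Theorem 2(i), this gives

$$P(\mathcal E^c)\le o(1)+C\sum_{l\ge\log_2U}2^{-l}\le o(1)+C/U.$$

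Steps 3–5 take place on $\mathcal E$. On this event, every cell that the algorithm uses at a high level is relevant.

**Step 3: a large jump is flagged.** Suppose that $J\ge4Ub$. Choose $l$ with $u_l\le\|\hat v(\gamma_0)\|<2u_l$. Then $u_l\ge J/4$, so the level is high, and $J\ge0.9u_l$. The two neighbors of the cell containing $\gamma_0$ lie on opposite sides of $\gamma_0$. Their contrast has norm at least $\|D\|-3\varepsilon_0u_l\ge u_l/(2\Lambda)$. Hence this cell is flagged.

**Step 4: the case where no high cell is flagged.** By Step 3, $J<4Ub$. If no cell at all is flagged, then $\|v(\check\gamma)\|\le J+2n^{-1/3}$. Otherwise $\check\gamma$ lies within $2Kn^{-1/3}$ of a point $\gamma\in\Gamma$ with $\|v(\gamma)\|\le3Ub$. In both cases (A.1) gives $|\check\gamma-\gamma_0|\le CUb$.

**Step 5: the case where the selected cell is high.** If $\gamma_0\notin H$, the contrast in step 1 of the algorithm would have norm at most $3\varepsilon_0u_l$, and the cell would not be flagged. So $\gamma_0\in H$. The cell contains a point where $\|\hat v\|\ge u_l$, and hence

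$$J\ge u_l-n^{-1/3}-u_l/20\ge0.9u_l .$$

In particular, $J\ge n^{-1/3}$ and $\varepsilon_0u_l\le\|D\|/90$.

The vectors $R_-$ and $R_+$ are within $2\varepsilon_0u_l$ of $\mu_0(\gamma_0)$ and $\mu_0(\gamma_0)+D$, respectively. So $R_+-R_-$ is within $4\varepsilon_0u_l$ of $D$. On $H$, the vector $\mu(q)-(R_++R_-)/2$ is within $3\varepsilon_0u_l$ of $D/2$ to the right of $\gamma_0$, and of $-D/2$ to the left. It follows that, for $\gamma\in H\cap\Gamma$,

$$S(\gamma)-S(\gamma_0)\ge\tfrac14\|D\|^2|\gamma-\gamma_0|-2\|D\|\,n^{-1/2}\,\Xi(|\gamma-\gamma_0|).$$

Here $\Xi(x)$ is the supremum of $\|\mathbb G_nR1\{q_T\in I\}\|$ over intervals $I\subset\Gamma\cap[\gamma_0-x,\gamma_0+x]$. This supremum does not depend on which cell was selected, and (A.2) gives $E\,\Xi(x)\le C\sqrt x$.

Let $x_j=2^j/(n\|D\|^2)$. If $x_j<|\check\gamma-\gamma_0|\le x_{j+1}$ with $j\ge3$, then $S(\check\gamma)\le S(\gamma_0)+1/n$ implies $\Xi(x_{j+1})\ge\sqrt n\|D\|x_j/16$. By Markov's inequality, this has probability at most $C2^{-j/2}$. Summing over $j$ shows that $\check\gamma-\gamma_0=O_p(1/(nJ^2))$ in the present case. Moreover, $1/(nJ^2)\le n^{-1/3}\le b$.

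Since $U$ is arbitrary, Steps 2–5 prove (i) and (ii) with $\check\gamma$ in place of $\tilde\gamma$.

**Step 6: the final check.** By Proposition 1 and (A.3),

$$c\sqrt n\,d(\check\gamma)-O_p(1)\le\sqrt n\|\bar g_n(\hat\alpha,\check\gamma)\|\le C\sqrt n\,d(\check\gamma)+O_p(1).\tag{A.6}$$

Along a subsequence, one of three cases holds.

- If $J/b\to\infty$, then $d(\check\gamma)=O_p(1/(nJ))=o_p(n^{-1/2})$. So $\tilde\gamma=\check\gamma$ with probability tending to one.
- If $J=O(b)$ and $a>1/2$, then $d(\check\gamma)=O_p(b^2)=o_p(n^{-1/2})$, with the same conclusion.
- If $J=O(b)$ and $a\le1/2$, then $b\ge n^{-1/4}$. By Theorem 2(i), both $\hat\gamma$ and $\check\gamma$ have error $O_p(b)$.

This proves (i) and (ii). Finally, (A.6) does not use E($a$). It implies $d(\tilde\gamma)=O_p(\ell_n/\sqrt n)$ over $\mathcal P_0$, and (A.5) then gives (iii). ∎

### A.5 Perturbations of the reference design

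Let $\pi(q\mid x)$ be the $N(x/2,3/4)$ transition density of $q_t$, and let $\mathcal T\varphi(x)=\int\varphi(q)\pi(q\mid x)\,dq$. The derivatives of $\pi$ with respect to $q$ are bounded uniformly in $(q,x)$.

**Lemma A.2.** *Let the reference parameter be interior to $\Theta$. Let $z_t$ consist of $q_{t-2}^j(1,y_{t-2},\zeta_{t-2}')'$ for $0\le j\le m$. For large $m$, the conditions on $g_0$, $\Omega$ and the rank in Assumption R hold.*

*Proof.* If $\sum_t\lambda_t'z_t(e_t-e_{t-1})=0$ almost surely, then the coefficient of $e_T$ vanishes, so $\lambda_T=0$. Working backward shows that $\Omega$ is nonsingular.

For the other two conditions we use only the block $t=3$. Consider either $g_0(\theta)$ or a linear combination of the columns in Assumption L. In each case this block has the form $E[z_3\{F(x_3)-F(x_2)\}]$, where

$$F(y,\zeta,q)=yF_1(q)+\zeta'F_2(q)+F_3(q).$$

In the first case, $F$ is the true regression function minus the one at $\theta$. In the second,

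$$F(x)=-x'b_1-(1,x')b_2\,1\{q>0\}+w'b_3\,\mathfrak d(q)-b_4\,\dot{\mathfrak d}(q),$$

where $\mathfrak d$ is the Dirac mass at zero and $b_1,\dots,b_4$ are the coefficients of the combination. By (3), the conditional mean of $F(x_3)-F(x_2)$ given $(y_1,\zeta_1,q_1)$ is

$$y_1(\tfrac12\mathcal T-1)\mathcal TF_1+\tfrac12\zeta_1'(\tfrac12\mathcal T-1)\mathcal TF_2+(\mathcal T-1)\mathcal TF_3+\mathcal T(q_+\mathcal TF_1),$$

evaluated at $q_1$, where $q_+=\max\{q,0\}$.

Suppose that the block vanishes for every $m$. Polynomials are dense in $L^2(N(0,1))$, so the coefficients of $y_1$, $\zeta_1$ and $1$ in this display all vanish. On that space, $\mathcal T$ is a contraction whose fixed points are the constants. It is also injective on tempered distributions, because it is a Gaussian convolution followed by a dilation. Hence $F_1=0$, $F_2=0$ and $F_3$ is constant. Since $F_3$ is a multiple of $q$ for very negative $q$, we get $F=0$. Thus $\theta$ is the true value in the first case, and all $b_j$ vanish in the second.

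The null space of the matrix in Assumption L therefore decreases to $\{0\}$ as $m$ grows, and it equals $\{0\}$ from some $m_0$ on. The local part of Proposition 1, applied with $m_0$, excludes other zeros of $g_0$ with $|\gamma|<r_1$. The zeros with $|\gamma|\ge r_1$ form compact sets that decrease in $m$ and have empty intersection. So there are none for large $m$. ∎

For a number $s$ and a bounded function $\varphi$, let $P_{s,\varphi}$ be the law obtained by replacing (3) with

$$y_t=\tfrac12y_{t-1}+q_t1\{q_t>s\}+\eta+\epsilon_t,\qquad\epsilon_t=e_t+\varphi(q_t)-\mathcal T\varphi(q_{t-1}).$$

All these laws have the same coefficients. The threshold is $s$, the jump size is $|s|$, and $\epsilon_t$ is a martingale difference given $\eta$ and the past. When $\varphi=0$, the threshold variable is strictly exogenous.

**Lemma A.3.** *Under Assumption R there is $\bar s\in(0,1]$ such that $P_{s,\varphi}\in\mathcal P_0$ whenever $|s|\le\bar s$ and $\sup|\varphi|\le\bar s$. If in addition $|\varphi(q)-\varphi(\tilde q)|\le|q-\tilde q|^a$, then $P_{s,\varphi}\in\mathcal P_a$.*

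*Proof.* The moment restrictions follow from the martingale difference property. Construct all the laws from the same Gaussian variables. Then $y_t$ differs from its reference value by at most $C\bar s$. This gives the moment bounds. It also gives the exponential bound in D(ii), since $\|w_T\Delta y_T\|$ is dominated by a quadratic function of the Gaussian variables.

If $X$ is a function of $\eta$, $\zeta_t$, $e_t$ and variables dated before $t$, then $\langle X\rangle_t(q)=E[X\pi(q\mid q_{t-1})]$. Hence $A$, $B_0$ and $B_1$ have uniformly bounded derivatives of every fixed order. Likewise, $\rho$ equals $\varphi\,\langle w_T\rangle_T$ plus a function with bounded derivative, which gives E($a$). In the reference design, $B_0$ is positive definite on $\Gamma^+$ because $\pi>0$.

As $\bar s\to0$, the objects $g_0(\cdot)$, $\Omega$, $B_0(\cdot)$ and the matrix in Assumption L converge uniformly to their reference values. So the bounds on singular values hold for small $\bar s$. The local part of Proposition 1 then gives $\|g_0(\theta)\|\ge c|\gamma-s|^3$ for $|\gamma-s|\le r_1$. For $|\gamma-s|>r_1$, uniform convergence and identification in the reference design bound $\|g_0(\theta)\|$ away from zero. Thus G(iii) holds for large $\Lambda$. ∎

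For the lower bounds we also reveal $\eta$ to the statistician. The data are then equivalent to $(\eta,y_1,\zeta,q)$, whose law is fixed, together with

$$y_t-\tfrac12y_{t-1}-\eta=F(q_t,q_{t-1})+e_t,\qquad F=q_t1\{q_t>s\}+\varphi(q_t)-\mathcal T\varphi(q_{t-1}).$$

For any function $F$, let $Q_F$ be the law of $n$ such individuals. If $F-\bar F$ and $\tilde F-\bar F$ are bounded by a constant, integrating out the Gaussian errors gives

$$\int\frac{dQ_F\,dQ_{\tilde F}}{dQ_{\bar F}}=\Big[E\exp\sum_{t=2}^T\{(F-\bar F)(\tilde F-\bar F)\}(q_t,q_{t-1})\Big]^n\le\exp\{Cn\,E|(F-\bar F)(\tilde F-\bar F)|\}.\tag{A.7}$$

Let $m_s(x)=\int_0^sq\,\pi(q\mid x)\,dq$. Since $|\pi(q\mid x)-\pi(0\mid x)|\le C|q|$,

$$\sup_x|m_s(x)-m_{\tilde s}(x)|\le C(|s^2-\tilde s^2|+|s^3-\tilde s^3|).\tag{A.8}$$

Now take $\varphi=q1\{q>s\}-q1\{q>\tilde s\}$. The functions $F$ of $P_{\tilde s,\varphi}$ and $P_{s,0}$ differ only by $m_s-m_{\tilde s}$. By (A.7) and (A.8), the chi-square divergence between the sample laws satisfies

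$$1+\chi^2(P_{\tilde s,\varphi}^n,P_{s,0}^n)\le\exp\{Cn(|s^2-\tilde s^2|+|s^3-\tilde s^3|)^2\}.\tag{A.9}$$

### A.6 Proof of Theorem 1

**Upper bounds.** Theorem 2(i) gives part (ii), and part (i) for $a\le1/4$. Theorem 3(i)–(ii) gives part (iii), and part (i) for $a>1/4$.

**Reduction to testing.** Suppose that two mixtures of laws in the class are within total variation distance $1/2$, and that their sets of thresholds are at least $2r$ apart. Then every estimator has error at least $r$ with probability at least $1/4$ under one of the component laws. We also use the fact that total variation distance is at most $\frac12\sqrt{\chi^2}$.

**Part (iii), and part (i) for $a=1$.** Take $s=j_n$ in the first case and $s=n^{-1/3}$ in the second. Compare $P_{s,0}$ with $P_{s+\nu,0}$, where $\nu=\varepsilon/(ns^2)\le s$. By (A.7), $1+\chi^2\le\exp(Cns^2\nu)=e^{C\varepsilon}$. A small $\varepsilon$ gives the lower bounds.

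**Hiding the jump.** Now let $a<1$. For $0<h\le|s|$, let $\varphi_s$ be the tent function that equals $|s|$ at $s$ and falls linearly to zero at $0$ and at $s+h\,\mathrm{sign}(s)$. It satisfies

$$|\varphi_s(q)-\varphi_s(\tilde q)|\le|s|\min\{1,|q-\tilde q|/h\}\le|s|h^{-a}|q-\tilde q|^a.$$

By Lemma A.3, $P_{s,\varphi_s}\in\mathcal P_a$ if $|s|\le\min\{\bar s,h^a\}$.

Let $\bar\varphi_s$ be the restriction of $\varphi_s$ to the outer interval, which has length $h$. For either sign of $s$, and almost every $q$,

$$q1\{q>s\}+\varphi_s(q)=q_++\bar\varphi_s(q),\qquad\mathcal T\varphi_s=m_s+\mathcal T\bar\varphi_s .$$

So $P_{s,\varphi_s}$ corresponds to

$$F_s=(q_t)_+-m_s(q_{t-1})+\bar\varphi_s(q_t)-\mathcal T\bar\varphi_s(q_{t-1}),\qquad\sup|\mathcal T\bar\varphi_s|\le C|s|h .$$

The threshold is thus visible only through $m_s$ and a narrow spike. We hide the spike by randomizing its position.

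**The mixtures.** Fix $\omega>0$ with $n^{1/3-\omega}r_n(a)\to\infty$. Put $\sigma=c_0r_n(a)$ for part (i) and $\sigma=j_n$ for part (ii). In both cases $n^{-1/3+\omega}\le\sigma\le c_0b_n(a)$ for large $n$. For a small $\varepsilon\in(0,1)$, to be fixed before $c_0$, let

$$h=\frac{\varepsilon\log n}{n\sigma^2},\qquad\nu=\min\Big\{\sigma,\frac{\varepsilon}{\sqrt n\,\sigma}\Big\},\qquad N=\lfloor\nu/h\rfloor .$$

For large $n$ we have $N\ge n^\omega$, $h\le\sigma$ and $\sigma h\le\varepsilon/\sqrt n$. Define three sets of thresholds:

$$\mathcal C_1=\{\sigma+mh:0\le m<N\},\qquad\mathcal C_2=\mathcal C_1+2\nu,\qquad\mathcal C_3=-\mathcal C_1 .$$

Every point of these sets has $\sigma\le|s|\le4\sigma$. Choose $c_0$ so that $4c_0\le\bar s$, $4c_0^{2a+1}\le\varepsilon^a$ and $c_0^3\le\varepsilon$. The second condition gives $4\sigma\le h^a$. Hence all the laws $P_{s,\varphi_s}$ belong to $\mathcal P_a$ and have $J\ge j_n$.

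Let $\bar F=(q_t)_+-m_\sigma(q_{t-1})$. By (A.8), for $s\in\mathcal C_1\cup\mathcal C_2$,

$$\sup|F_s-\bar F-\bar\varphi_s(q_t)|\le C\varepsilon/\sqrt n .$$

In part (i) this bound also holds on $\mathcal C_3$, because there $\sigma^3\le\varepsilon/\sqrt n$. Within each set, the spikes have disjoint supports. So for $s$ and $\tilde s$ in the same set,

$$nE|(F_s-\bar F)(F_{\tilde s}-\bar F)|\le C\big(\varepsilon^2+\varepsilon\log n\cdot1\{s=\tilde s\}\big).$$

By (A.7), the uniform mixture over each of these sets satisfies

$$1+\chi^2\Big(\frac1N\sum_sQ_{F_s},\,Q_{\bar F}\Big)\le e^{C\varepsilon^2}(1+n^{C\varepsilon-\omega}).$$

The constant $C$ depends on neither $\varepsilon$ nor $c_0$. Fix $\varepsilon$ so small that the right side is at most $5/4$ for large $n$. Each mixture is then within total variation distance $1/4$ of $Q_{\bar F}$, so any two are within $1/2$ of each other.

For part (i), the sets $\mathcal C_1$ and $\mathcal C_3$ are $2c_0r_n(a)$ apart. For part (ii), the sets $\mathcal C_1$ and $\mathcal C_2$ are at least $\nu$ apart, and $\nu=\varepsilon/(\sqrt nj_n)$ for large $n$. ∎

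### A.7 Proof of Theorem 3(iv)

Fix any $U>0$. In (A.9), take $s=Un^{-1/6}$ and $\tilde s=-s$. The divergence stays bounded, so $P^n_{-s,\varphi}$ is contiguous to $P^n_{s,0}$.

An estimator with error $o_p(n^{-1/6})$ over $\mathcal P_1$ is positive with probability tending to one under $P_{s,0}$. By contiguity, the same is true under $P_{-s,\varphi}\in\mathcal P_0$, where its error then exceeds $Un^{-1/6}$. Since $U$ is arbitrary, the error is not uniformly $O_p(n^{-1/6})$ over $\mathcal P_0$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4(i)

Take any sequence of laws satisfying Assumption G. By Lemma A.1, $\mathcal D_n(\gamma_0)=\psi_n(Z_n)+o_p(1)$.

**The bootstrap statistic.** We work under the joint law of the data and the resampling. At $\gamma=\gamma_0$ we have $\sqrt n\,\bar g_n^*(\theta)=\sqrt ng_0(\theta)+E_n(\theta)$, where

$$E_n(\theta)=-\sqrt n\,M(\gamma_0)(\hat\alpha(\gamma_0)-\alpha_0)+(\mathbb G_n+\mathbb G_n^*)\{g(\theta)-g(\theta^*)\}+\mathbb G_n^*g(\hat\theta).$$

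The proof of Lemma A.1(b) shows that $\hat\alpha(\gamma_0)-\alpha_0=O_p(n^{-1/2})$. By (A.3) and the consistency of $\theta^*$ and $\hat\theta$, this $E_n$ satisfies the conditions of Lemma A.1, with $Z_n^*=-\Omega^{-1/2}\mathbb G_n^*g(\theta_0)$ in place of $Z_n$.

The first-step bootstrap estimator is therefore consistent. The last bound in (A.3) and Chebyshev's inequality then show that the bootstrap weight matrix is $\Omega^{-1}+o_p(1)$. Hence

$$\mathcal D_n^*(\gamma_0)=\psi_n(Z_n^*)+o_p(1),$$

with the same nonrandom function $\psi_n$ as in the sample.

The sample covariance of $g(\theta_0)$ is $\Omega+o_p(1)$, and its sample third absolute moment is $O_p(1)$. By Lyapunov's theorem, the conditional law of $Z_n^*$ converges to $N(0,I_k)$ in probability.

**The common limit.** Each $\psi_n$ is convex and satisfies $0\le\psi_n(z)\le\|z\|^2$. So, along a subsequence, $\psi_n$ converges locally uniformly to a convex function $\psi$ with the same bounds. Both the law of $\mathcal D_n(\gamma_0)$ and, in probability, the conditional law of $\mathcal D_n^*(\gamma_0)$ converge to the law of $\psi(Z)$, where $Z\sim N(0,I_k)$.

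The curve $V_n$ is continuous and vanishes at $\gamma_0$, while $\|V_n(\gamma_0+r_0)\|\to\infty$ by G(iii). Hence for every $x>0$ there is a vector $V$ of norm $x$ such that $\psi(z)\ge2V'z-x^2$ for all $z$. Taking $z=V$ shows that $\psi$ is unbounded. Letting $x\to0$ shows that $P(\psi(Z)>0)\ge1/2$.

For $x>0$, the set $\{\psi=x\}$ lies in the boundary of the convex set $\{\psi\le x\}$, so it has probability zero. Also, $\psi$ is continuous and takes every value in $[0,\infty)$. The distribution function of $\psi(Z)$ is therefore continuous and strictly increasing on $(0,\infty)$.

Since $\tau<1/2$, the $1-\tau$ quantile of $\psi(Z)$ is positive. It does not exceed the cap, because $\psi(Z)\le\|Z\|^2$. So $c_n^*(\gamma_0)$ converges to this quantile in probability, and the coverage probability converges to $1-\tau$. Every sequence of laws has such a subsequence, which proves uniformity. ∎

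### B.2 Proof of Theorem 4(ii)–(iii)

(ii) Because of the cap, $n\hat Q_n(\hat\alpha(\gamma),\gamma)\le n\hat Q_n(\theta_0)+C$ for all $\gamma\in CS_n$. By (A.3) and Proposition 1, $\sup_{\gamma\in CS_n}d(\gamma)=O_p(n^{-1/2})$. Now apply (A.5).

(iii) Use the law $P_{s,0}$ with $s=J_n$. For a small $\varepsilon>0$, choose the alternative threshold in (A.9) as follows.

- For the first bound with $J_n\le n^{-1/4}$, take $\tilde s=s+\varepsilon n^{-1/4}$.
- For the first bound with $n^{-1/4}<J_n\le cn^{-1/6}$, take $\tilde s=-s$.
- For the second bound, take $\tilde s=s+\varepsilon/(\sqrt nJ_n)$.

For small $\varepsilon$ and $c$, both laws belong to $\mathcal P_0$, and (A.9) bounds their total variation distance by $(1-2\tau)/2$. Under $P_{s,0}$, the confidence set therefore contains both $s$ and $\tilde s$ with probability at least $(1-2\tau)/2-o(1)$. Its diameter is then at least $|s-\tilde s|$, which gives the stated bounds when $c\le\varepsilon/2$. ∎
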